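# A WEIERSTRASS CONDITION FOR THE STABLE CONVERGENCE OF NEWTON'S METHOD ON A CLASS OF EULER–POISSON EQUATIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In this paper we ask when Newton's method, in the form given by Tapia [9] for the Euler–Poisson equation, converges from a *strong* neighborhood of the extremal.

Consider the functional

$$J(y)=\int_0^1 f(t,y^{(m)}(t))\,dt, \tag{1.1}$$

where $y$ is scalar and $y,\dots,y^{(m-1)}$ are prescribed at both ends. We write $g(t,v)=f_v(t,v)$, denote $\partial/\partial v$ by a prime, and usually suppress $t$. Throughout, $f$ belongs to the class $\mathcal F$ of smooth functions on $[0,1]\times R$ for which $g'>0$ and $g'$, $1/g'$, $g''$, $vg'-g$ are bounded. An example is $v^2/2+c\sqrt{1+v^2}$ with $c\ge0$. We do not treat systems or lower order terms.

Put $z=y^{(m)}$ and let $M$ be the space of polynomials of degree less than $m$. The unique minimizer $y_*$ corresponds to the solution $z_*$ of

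$$g(z)\in M;\quad\text{subject to }\int_0^1t^az\,dt=b_a,\quad a=0,\dots,m-1, \tag{1.2}$$

where the $b_a$ encode the boundary values. The method of [9] is

$$z_{n+1}=z_n+\frac{p_n-g(z_n)}{g'(z_n)}, \tag{1.3}$$

with $p_n\in M$ chosen so that $z_{n+1}$ satisfies the constraints. It converges quadratically in the maximum norm if $z_0$ is uniformly close to $z_*$ ([9, Proposition 3.3], [10]), that is, if $y_0$ lies in a weak neighborhood of $y_*$. A strong neighborhood restricts only the $C^{m-1}$ norm of $y_0-y_*$. For minima, the passage from weak to strong neighborhoods is governed by the excess function

$$E(v,w)=f(w)-f(v)-g(v)(w-v).$$

We seek the corresponding condition for (1.3).

The scalar Newton step from $v$ for the equation $g(\cdot)=g(u)$ is $\omega(v,u)(u-v)$, where

$$\omega(v,u)=\frac{g(u)-g(v)}{g'(v)(u-v)},\qquad\omega(v,v)=1.$$

Let $U_\varepsilon(f)$ consist of all $\tilde f\in\mathcal F$ such that, everywhere,

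$$|\tilde g-g|\le\varepsilon,\qquad\tilde\omega\le(1+\varepsilon)\omega. \tag{1.4}$$

The scalar steps of $\tilde f$ may thus be shorter than those of $f$, but hardly longer.

DEFINITION 1.1. For a given $m$, we call $f$ *strongly convergent* if, for every choice of boundary values, $z_n\to z_*$ uniformly for all admissible $y_0\in C^m$ in some strong neighborhood of $y_*$. We call $f$ *globally convergent* if this holds for every continuous $z_0$. We call $f$ *stably convergent* if all members of some $U_\varepsilon(f)$ are strongly convergent.

DEFINITION 1.2. A *scale* is a function $\psi\in C^2(R)$ with $\psi'>0$ and $\psi''/\psi'$ bounded. We say that $f$ satisfies $W(\psi)$ if there is $\theta\in(0,1)$ such that for all $t,v,w$

$$\int_v^w\psi(g(x))\,dx\le(w-v)\,\psi(T_\theta),\qquad T_\theta=g(v)+\theta g'(v)(w-v). \tag{1.5}$$

For the identity scale this reads

$$E(v,w)\le\theta f_{vv}(v)(w-v)^2. \tag{1.6}$$

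THEOREM 1.3. *For $f\in\mathcal F$ the following statements are equivalent:*

(i) *$f$ is stably convergent;*

(ii) *all members of some $U_\varepsilon(f)$ are globally convergent;*

(iii) *in case $m\ge2$, (1.6) holds for some $\theta<1$; in case $m=1$, $W(\psi)$ holds for some scale $\psi$.*

The proof occupies §§2–4. The two cases of (iii) really differ. Suppose that $f=f(v)$, and that $f''$ is monotone and is constant near each of $\pm\infty$. In §5 we show that $f$ is stably convergent exactly when $\sup f''/\inf f''$ is less than $2$ for $m\ge2$, and less than $e=2.718\ldots$ for $m=1$. We also show there that (iii) is not necessary for the convergence of a single $f$, so stability cannot be omitted from (i).

The classical Weierstrass condition is found by testing with needle variations, or with polygons having two slopes. In §6 we show that such tests do not suffice for Newton's method. For $m=1$ and each $N$ there is a Lagrangian which is not strongly convergent, although the method converges from every polygon with at most $N$ slopes and from an $L^1$ neighborhood of $z_*$.

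Since [9] the local theory has been extended to control problems and their discretizations; see for example [3]. Casas and Mateos [2] and Feng and Zhang [5] obtain convergence from $L^2$ neighborhoods, under structural assumptions which for (1.1) amount to $f$ being quadratic in $v$. Global convergence is known for damped methods [6] and under order convexity [8, §13.3]. The sufficiency of (1.6) is a standard descent argument (compare [1]) and is not claimed as new. What appears to be new is its necessity, the different criterion for $m=1$, the constant $e$, and the result of §6.

Two ideas are borrowed. The separation argument of §3 follows the derivation of the Clausius inequality by Feinberg and Lavine [4]. Choosing an orbit first and fitting a function to it afterwards is a familiar device; see [7].

**2. Newton's method and global convergence for problem (1.2).** Write (1.3) as

$$z_{n+1}=A(z_n)+B(z_n)p_n,\qquad A=v-g/g',\quad B=1/g'. \tag{2.1}$$

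The function $A$ is bounded and $B$ lies between positive constants. The matrix $(\int t^{a+b}B(z_n)\,dt)$ of the system which determines $p_n$ is therefore uniformly positive definite. Hence the iteration is defined for every bounded measurable $z_0$, and $p_n$ and $z_{n+1}$ are bounded independently of $n$ and $z_0$.

In verifying (1.5) it will be enough to discuss $w>v$. The other case follows on replacing $g(v)$ and $\psi(p)$ by $-g(-v)$ and $-\psi(-p)$. Note also that (1.5) persists when $\theta$ is increased. The letters $c,C$ denote positive constants.

PROPOSITION 2.1. *Suppose that $f$ satisfies $W(\psi)$, and that either $m=1$ or $\psi$ is the identity. Then $f$ is globally convergent.*

PROOF. Let $\phi(v)=\int_0^v\psi(g(x))\,dx$ and $d_n=z_{n+1}-z_n$, where $n\ge1$. We have $p_n=g(z_n)+g'(z_n)d_n$, and all these quantities are bounded. Since $\theta<1$ and $\psi'>0$, (1.5) gives the pointwise inequality

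$$\phi(z_{n+1})-\phi(z_n)\le\psi(p_n)d_n-cd_n^2. \tag{2.2}$$

In both cases $\psi(p_n)\in M$, while $d_n\perp M$. Integration and summation show that $d_n\to0$, and hence $g(z_n)-p_n\to0$, in $L^2$. With $p_*=g(z_*)$,

$$c\|z_n-z_*\|_2^2\le\int(g(z_n)-p_*)(z_n-z_*)=\int(g(z_n)-p_n)(z_n-z_*)\to0.$$

Thus $p_n\to p_*$ in $L^2$, and so uniformly.

The function $D_n=\phi(z_n)-\phi(z_*)-\psi(p_*)(z_n-z_*)$ is comparable to $(z_n-z_*)^2$. Also $|d_n|\ge c|z_n-z_*|-o(1)$. Hence (2.2) yields $D_{n+1}\le(1-c)D_n+o(1)$ uniformly in $t$, and $D_n\to0$ uniformly. ∎

PROPOSITION 2.2. *If $f$ satisfies $W(\psi)$, then so does every member of some $U_\varepsilon(f)$.*

PROOF. Fix $\theta_1$ with $\max(\theta,2/3)<\theta_1<1$. Let $\tilde f\in U_\varepsilon(f)$, $w>v$ and $\tilde T=\tilde g(v)+\theta_1\tilde g'(v)(w-v)$. We show that the mean of $\psi(\tilde g)$ over $[v,w]$ is at most $\psi(\tilde T)$.

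Suppose first that $w-v\le d$. If $d$ and $\varepsilon$ are small, then $\tilde\omega(v,x)\le1.2$ for $x\in[v,w]$, and $\psi'$ varies by a factor of at most $1.1$ on $[\tilde g(v),\tilde g(w)]$. Let $\mu$ be its minimum there. If $\tilde T\ge\tilde g(w)$ there is nothing to prove. Otherwise the mean of $\psi(\tilde g)-\psi(\tilde g(v))$ is at most

$$0.66\,\mu\,\tilde g'(v)(w-v)\le\psi(\tilde T)-\psi(\tilde g(v)).$$

Now fix $d$ and let $w-v\ge d$. Letting $u\to\infty$ in (1.4) gives $\tilde g'\ge g'/(1+\varepsilon)$. Moreover $\tilde g(x)\le g(x+\sigma)$, where $\sigma=\varepsilon\sup(1/g')$. By (1.5) on $[v+\sigma,w+\sigma]$, the mean of $\psi(\tilde g)$ is at most $\psi(T_\theta+C\varepsilon(1+w-v))$. On the other hand $\tilde T\ge T_{\theta_1}-C\varepsilon(1+w-v)$. The assertion follows for small $\varepsilon$. ∎

**3. Cycles and multipliers.** In this section $\theta\in(0,1)$ is fixed. A step from $v$ to $w\ne v$ is called a *move at $t$ with level $p\in R$* if

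$$\frac{p-g(t,v)}{w-v}>\theta g'(t,v). \tag{3.1}$$

This is an open condition. If $p\ne g(t,v)$, every sufficiently short step with the sign of $p-g(t,v)$ is a move.

DEFINITION 3.1. Let $p_0,\dots,p_{P-1}\in M$, with indices taken modulo $P$. A *loop at $t$* is a $P$-periodic sequence $(v_n)$ in which each step $v_n\to v_{n+1}$ is a move with level $p_n(t)$. A *mixture* consists of a partition of $[0,1]$ into finitely many closed intervals and, for each interval, finitely many sequences which are loops at all its points, with positive weights of sum one. The weighted means define step functions $\bar z_n$. The mixture is a *cycle* if $\bar z_{n+1}-\bar z_n\perp M$ for all $n$.

PROPOSITION 3.2. *Suppose that a cycle exists and that $\theta(1+\varepsilon)>1$. Then some $\tilde f\in U_\varepsilon(f)$ is not strongly convergent. The divergent starting curves can be taken to approach the minimizer in $C^{m-1}$ with uniformly bounded $m$th derivatives. If $m=1$ and $f$ is independent of $t$, then $\tilde f$ can be taken independent of $t$.*

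PROOF. In the last case moves do not depend on $t$, and we begin by merging all the intervals into one, multiplying weights by lengths. In every case, replace each loop $(v_n)$ by two loops $(v_n\pm\xi_n)$ of half the weight, with small generic $\xi_n$. The means are unchanged, and all the points of all the loops are now distinct.

*The Lagrangian.* Let $\chi_0$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $0\le\chi_0'\le2$. For small $\delta$ put

$$\chi(v)=\chi_0\left(\tfrac\delta4\log(\delta/|v|)\right).$$

Then $\chi=0$ for $|v|\ge\delta$ and $\chi=1$ for $|v|\le r=\delta e^{-4/\delta}$. We have $\chi(x)-\chi(v)\le\frac\delta2\log_+|v/x|$, and the mean of $\log_+|v/x|$ over an interval with endpoint $v$ is at most $2$. Hence

$$\frac1{u-v}\int_v^u\chi\,dx\le\chi(v)+\delta\qquad(u\ne v). \tag{3.2}$$

Fix an interval $I$ of the partition. Let $x_k$ run through the points of its loops, let $w_k$ be the successor of $x_k$, and let $q_k\in M$ be the level of that step. For $t\in I$ define $\tilde g$ by $\tilde g=g$ for large negative $v$ and

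$$\tilde g'=g'+\sum_k(s_k(t)-g')\chi(v-x_k),$$

where the $s_k$ are to satisfy

$$\tilde g(t,x_k)+s_k(t)(w_k-x_k)=q_k(t). \tag{3.3}$$

This linear system is an $O(\delta)$ perturbation of a nonsingular diagonal one. Its solution is smooth in $t$ and bounded as $\delta\to0$. By (3.1), $s_k>\theta g'(x_k)$ for small $\delta$. Clearly $|\tilde g-g|\le C\delta$.

With $S(v)=\sum_k(s_k-g'(x_k))_+\chi(v-x_k)$ we have

$$\theta g'+S-C\delta\le\tilde g'\le g'+S+C\delta.$$

If $|u-v|\le\sqrt\delta$, then $\omega=1+O(\sqrt\delta)$, and by (3.2) the mean of $\tilde g'$ between $v$ and $u$ is at most $g'(v)+S(v)+C\sqrt\delta$. If $|u-v|>\sqrt\delta$, this mean is at most $\omega g'(v)+C\sqrt\delta$. In both cases $\tilde\omega\le\omega/\theta+C\sqrt\delta$. Since $\omega$ is bounded away from zero, we can fix $\delta$ so that (1.4) holds and the $x_k$ are more than $2\delta$ apart.

Let $\tau>0$ be small. If there are several intervals, replace $\tilde g$ by $g+\rho(t)(\tilde g-g)$. Here $\rho$ is smooth, $0\le\rho\le1$, $\rho=0$ near the division points, and $\rho=1$ outside a set of measure $\tau$. The conditions (1.4) are convex in $\tilde g$, so a primitive $\tilde f$ belongs to $U_\varepsilon(f)$. From now on $A$, $B$, $y_*$ and $z_*$ refer to $\tilde f$, with $b_a=\int t^a\bar z_0\,dt$. The bounds on $A$, $B$ and $1/B$ do not depend on $\tau$.

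*The orbit.* Let $(v_n^i)$ be the loops on $I$, with weights $\lambda_i$. Divide $I$ into finely interlaced finite unions of intervals $S_i$ such that

$$\left|\int_{S_i}t^a\,dt-\lambda_i\int_It^a\,dt\right|\le\tau\qquad(a<m).$$

Do this for every $I$. Let $Z$ be a set of measure at most $3\tau$ containing $\{\rho\ne1\}$, and suppose that

$$|z_n-v_n^i|\le r\quad\text{on each }S_i\setminus Z. \tag{3.4}$$

Let $p_n$ be the $n$th level of the cycle. For $t\notin Z$ the function $\tilde g$ is affine within distance $r$ of each $x_k$. So (3.3) gives $A(z_n)+B(z_n)p_n=v_{n+1}^i$ on $S_i\setminus Z$. The moments of $A(z_n)+B(z_n)p_n$ therefore differ by $O(\tau)$ from those of $\bar z_{n+1}$, which are the $b_a$. Hence the polynomial used by Newton's method is $p_n+O(\tau)$.

If $\tau$ is fixed small enough, (3.4) thus passes from $n$ to $n+1$. Consequently, if (3.4) holds for $n=0$, then $z_n(t)$ diverges for every $t\notin Z$.

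*The starting curves.* Take a continuous $\zeta$ equal to $v_0^i$ on $S_i$ outside a set of total measure $\tau$. Take continuous $\eta_0,\dots,\eta_{m-1}$ supported in $(0,\tau)$ and biorthogonal to $1,\dots,t^{m-1}$. Divide $[0,1]$ into $k$ equal parts. On each part add to $\zeta$ that combination of the rescaled $\eta_a$ which makes the resulting $z_0-z_*$ orthogonal to $M$ there.

Then $z_0$ is continuous, is bounded independently of $k$, and satisfies (3.4) for a suitable $Z$. The function $y_0-y_*$ and its first $m-1$ derivatives vanish at the points $j/k$. So $y_0$ is admissible and $\|y_0-y_*\|_{C^{m-1}}=O(1/k)$. ∎

PROPOSITION 3.3. *Suppose that no cycle exists. Let $\Lambda\subset M$ be a finite set whose members do not all agree at any point of $[0,1]$. Then there is a nonconstant map $\pi:\Lambda\to M$ such that*

$$\sum_n\pi[p_n](t)\,(v_{n+1}-v_n)\ge0 \tag{3.5}$$

*for every $t$ and every loop at $t$ with levels $p_n\in\Lambda$. Moreover*

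$$(p-q)(\pi[p]-\pi[q])\ge0\ \text{ on }[0,1]\qquad(p,q\in\Lambda). \tag{3.6}$$

PROOF. Let $p_0,\dots,p_{P-1}$ be a list of $\Lambda$ repeated $K$ times. Call a nonconstant periodic sequence a *lazy loop* if each of its steps is either a move or zero. Every lazy loop is a limit of loops. Indeed, translate it slightly so that $g(v_n)\ne p_n(t)$ for all $n$, give each zero step a tiny length of the proper sign, and subtract the total from one of the moves.

If $p_n(t)>p_k(t)$, choose $v$ with $g(v)$ strictly between these values. For small $d>0$ there is a lazy loop which goes from $v$ to $v+d$ at step $n$ and returns at step $k$. So at each $t$ there are loops with arbitrarily short steps. By compactness there are mixtures with arbitrarily short steps.

Each mixture defines the linear functional

$$(\pi_n)\mapsto\sum_n\int\pi_n(\bar z_{n+1}-\bar z_n)\,dt$$

on $M^P$ modulo constant sequences. These functionals form a convex set, as one sees by passing to common refinements. By hypothesis this set omits zero. Hence they are all nonnegative at some nonconstant $(\pi_n)$.

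Given a loop at $t$, use it on a small interval containing $t$ and use arbitrarily short steps elsewhere. Shrinking the interval gives

$$\sum_n\pi_n(t)(v_{n+1}-v_n)\ge0.$$

The same then holds for lazy loops. Those with two moves give $(p_n-p_k)(\pi_n-\pi_k)\ge0$.

Let $\pi[p]$ be the average of $\pi_n$ over the $K$ occurrences of $p$. Averaging over the cyclic shifts which preserve the list, we obtain (3.6), and (3.5) for all lazy loops. If $\pi[p]=\pi[q]$ with $p\ne q$, then the nonnegative products $(p-q)(\pi_n-\pi_k)$, for $p_n=p$ and $p_k=q$, have average zero, so all these $\pi_n$ and $\pi_k$ coincide. Thus $\pi$ is nonconstant.

Every loop with at most $K$ steps and with levels in $\Lambda$ becomes a lazy loop for our list when zero steps are inserted. Normalize $\pi$ to have norm one modulo constants, and let $K\to\infty$ along a subsequence. ∎

**4. Necessity of the conditions.**

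PROPOSITION 4.1. *If $m\ge2$ and no cycle exists for a given $\theta$, then (1.6) holds with this $\theta$.*

PROOF. Choose a basis $q_1,\dots,q_m$ of $M$ such that all $q_i$ and $q_i+q_j$ have $m-1$ simple zeros in $(0,1)$. Any basis whose members are close to one such polynomial will do. Apply Proposition 3.3 to the lattice box

$$\Lambda_k=\Big\{2^{-k}\sum n_iq_i:\ n_i\text{ integers},\ |n_i|\le4^k\Big\}.$$

If $p-q$ has $m-1$ simple zeros in $(0,1)$, then by (3.6) $\pi[p]-\pi[q]$ vanishes at them, and so is a nonnegative multiple of $p-q$. This applies to the four sides of any elementary square of the box, and to its diagonal in the direction $q_i+q_j$. Since $q_i$ and $q_j$ are independent, the five factors are equal. Any two edges of the box are joined by a chain of squares. Hence $\pi[p]=cp+\pi[0]$, with $c>0$ because $\pi$ is nonconstant.

The sets $\Lambda_k$ increase to a dense subset of $M$, and (3.1) is open. So (3.5) gives $\sum p_n(t)(v_{n+1}-v_n)\ge0$ for every loop. Make one move from $v$ to $w$ with level close to $T_\theta$, and return by short steps whose levels are close to the current value of $g$. In the limit $T_\theta(w-v)-\int_v^wg\,dx\ge0$, which is (1.6). ∎

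PROPOSITION 4.2. *If $m=1$ and no cycle exists for some $\theta$, then $f$ satisfies $W(\psi)$ for some scale $\psi$.*

PROOF. Put $\Delta=2^{-k}$ and apply Proposition 3.3 to the multiples of $\Delta$ in $[-k,k]$. We obtain a nonconstant nondecreasing function $\psi_k$. Extend it linearly between these points and by constants outside $[-k,k]$. We claim that

$$\frac1{w-v}\int_v^w\psi_k(g(x)-2\Delta)\,dx\le\psi_k(T_\theta+2\Delta)\quad\text{if }w>v,\ g(v)\ge-k+\Delta. \tag{4.1}$$

This is trivial if $T_\theta\ge k$. Otherwise move from $v$ to $w$ with the least level exceeding $T_\theta$. Return by short steps, using at the point $x$ the greatest level not exceeding $g(x)-\Delta$. Then (3.5) gives (4.1).

*Compactness.* Choose $\gamma>0$ with $(1-\gamma)/\theta>1+2\gamma$. If $\theta g'(v)(w-v)=\ell$, then

$$g(v+s(w-v))=T_\theta-\ell+s\ell/\theta+O(\ell^2)\qquad(0\le s\le1).$$

So there is $\ell_0\in(0,1/2]$ such that, for $\ell\le\ell_0$, we have $g\ge T_\theta+2\gamma\ell$ on a fraction $\gamma$ of $[v,w]$.

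Let $\ell\le\ell_0$, $\alpha\ge-k$, $\beta-\alpha\ge2\ell$ and $4\Delta\le\gamma\ell$. Choose $v,w$ so that $T_\theta=\beta-2\Delta$ and $g(v)=T_\theta-\ell$. Then (4.1) gives $(1-\gamma)\psi_k(\alpha)+\gamma\psi_k(\beta+\gamma\ell)\le\psi_k(\beta)$, that is,

$$\psi_k(\beta+\gamma\ell)-\psi_k(\alpha)\le\gamma^{-1}(\psi_k(\beta)-\psi_k(\alpha)). \tag{4.2}$$

By reflection, if $\beta\le k$ the same bound holds for $\psi_k(\beta)-\psi_k(\alpha-\gamma\ell)$.

Apply these bounds repeatedly, starting from $[0,1]$. Since $\psi_k$ is nonconstant, they show that $\psi_k(1)>\psi_k(0)$ for large $k$. If we normalize by $\psi_k(0)=0$ and $\psi_k(1)=1$, they also show that the $\psi_k$ are locally uniformly bounded. By Helly's theorem a subsequence converges pointwise to a nonconstant nondecreasing function $\psi_\infty$. This function inherits (4.2) and its reflection. By (4.1) and its reflection, it satisfies (1.5) with any fixed $\theta_1\in(\theta,1)$.

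*Smoothing.* For small $\sigma$ let $X(x)=g^{-1}(g(x)+\sigma)$. Then $X'=g'/g'(X)$ lies between $1/L$ and $L$, where $L=1+C|\sigma|$. For $w>v$ we have

$$X(v+s(w-v))\le X(v)+sL(w-v).$$

Apply (1.5) on the interval from $X(v)$ to $X(v)+L(w-v)$. It follows that $\psi_\infty(\cdot+\sigma)$ satisfies (1.5) with $\theta_1L^2$ in place of $\theta$. Choose $\sigma_0>0$ with $\theta_1(1+C\sigma_0)^2<1$.

Let $\psi$ be the convolution of $\psi_\infty$ with a smooth kernel which is positive on $(-\sigma_0,\sigma_0)$ and zero elsewhere. Since (1.5) is linear in $\psi$, it holds for this $\psi$ with a constant less than one. Furthermore

$$\psi'(p)\ge c\,[\psi_\infty(p+\sigma_0/2)-\psi_\infty(p-\sigma_0/2)],\qquad
|\psi''(p)|\le C\,[\psi_\infty(p+\sigma_0)-\psi_\infty(p-\sigma_0)].$$

By (4.2) and its reflection the first bracket is positive, and the second is at most a fixed multiple of the first. So $\psi$ is a scale. ∎

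PROOF OF THEOREM 1.3. Propositions 2.1 and 2.2 show that (iii) implies (ii), which implies (i). If (i) holds with $\varepsilon$, choose $\theta<1$ with $\theta(1+\varepsilon)>1$. By Proposition 3.2 there is no cycle, and Propositions 4.1 and 4.2 give (iii). ∎

**5. Applications to Lagrangians with monotone second derivative.**

PROPOSITION 5.1. *Let $f\in\mathcal F$ be independent of $t$. Suppose that $f''$ is monotone and is constant near each of $\pm\infty$, and put $\kappa=\sup f''/\inf f''$. For $m\ge2$, $f$ is stably convergent if and only if $\kappa<2$. For $m=1$, $f$ is stably convergent if and only if $\kappa<e$.*

PROOF. We check (iii) of Theorem 1.3. After affine changes of $v$ and $g$ we may assume that $g$ is convex, with $g'=1/\kappa$ for $v\le0$ and $g'=1$ for $v\ge1$.

The quotient $E(v,w)/(g'(v)(w-v)^2)$ is at most $\kappa/2$, and it tends to $\kappa/2$ when $v=0$ and $w\to\infty$. This settles the case $m\ge2$.

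For $m=1$ write $h=\psi\circ g$, which is a scale if and only if $\psi$ is. Define $u$ by $g(u)=T_\theta$, so that $w-v=\theta^{-1}\omega(v,u)(u-v)$.

*Let $\kappa\ge e$*, and suppose that $W(\psi)$ holds. For $v=0$ and large $w$ we have $u=\theta w/\kappa+O(1)\le e^{-a}w$, with some $a>1$. Let $H(s)$ be the mean of $h$ over $[0,e^s]$. Then $H'\ge0$, and for $s\ge s_0$ condition (1.5) gives

$$H(s+a)\le h(e^s)=H(s)+H'(s).$$

Thus $H'(s)\ge\int_s^{s+a}H'$, whence $\int_{s_0}^SH'\ge a\int_{s_0+a}^SH'$. Since $a>1$, $H$ is bounded above, and so $h(\infty)<\infty$.

Now choose $\eta>0$ with $\theta(1+\eta)<1$, put $w=-\eta v$, and let $v\to\infty$. Then $u\to\infty$. By (1.5) the mean of $h$ over $[w,v]$ is at least $h(u)$, which tends to $h(\infty)$. But this mean is at most $(\eta h(0)+h(\infty))/(1+\eta)<h(\infty)$, a contradiction.

*Let $\kappa<e$.* With $D(u,x)=\int_u^x(x-s)h'(s)\,ds$, condition (1.5) becomes

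$$D(u,w)\le D(u,v). \tag{5.1}$$

Choose $\gamma\in(0,1)$ so small that

$$q=(1+\gamma)\int_1^\kappa(\kappa-s)s^{\gamma-1}\,ds<1.$$

This is possible because $q\to\kappa\log\kappa-\kappa+1<1$ as $\gamma\to0$. Define a scale by

$$h'(x)=(1+x^2)^{(\gamma-1)/2}+Lj(x),$$

where $j\ge0$ is smooth, vanishes for $x\le-1$, and equals $e^{-Kx}$ for $x\ge0$. Accordingly $D=D_1+LD_2$. Put $\bar w=v+\max(\omega(v,u),1)(u-v)$. We claim that for suitable $K$ and $L$

$$D(u,\bar w)\le(1-c)D(u,v). \tag{5.2}$$

By convexity $\bar w=u$ unless $v<1$ and $u>\max(v,0)$. If $v<0<u$, replacing $v$ by $0$ leaves $\bar w$ unchanged and decreases $D(u,v)$. So let $0\le v\le1$ and $u>v$. Then

$$0\le\bar w-u\le\min\{(\kappa-1)(u-v),\,C(u-v)^2\}.$$

We have $D_2(u,\bar w)\le e^{-Ku}(\bar w-u)/K$ and $D_2(u,v)\ge e^{-Ku}(u-v)^2/2$. Fix $K$ so large that $D_2(u,\bar w)\le D_2(u,v)/2$. As $u\to\infty$, the upper limit of $D_1(u,\bar w)/D_1(u,v)$ is at most $q$, uniformly in $v$. This proves (5.2) for $u\ge u_0$, where $u_0$ does not depend on $L$. For $u\le u_0$ we have $D_1(u,\bar w)\le C(u-v)^2\le LD_2(u,v)/4$ if $L$ is large. The claim follows.

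The weight $h'$ is comparable to $(1+|x|)^{\gamma-1}$, and is therefore doubling. Hence $D(u,v)$ is at least $c|u-v|$ times the oscillation of $h$ on $\{x:|x-u|\le6|u-v|\}$. Let $\theta\ge1/2$. If $w$ lies between $v$ and $u$, then (5.1) is trivial. Otherwise $w$ lies beyond $\bar w$ by at most $3(\theta^{-1}-1)|u-v|$, so that

$$D(u,w)\le D(u,\bar w)+C(1-\theta)D(u,v).$$

With (5.2) this gives (5.1) for $\theta$ close to $1$. ∎

Taking $2\le\kappa<e$ we obtain, for each $m\ge2$, a Lagrangian $\tilde f(t,v)$ which is globally convergent in order one but not strongly convergent in order $m$.

For $m=1$ the Lagrangians of Proposition 5.1 are themselves globally convergent for every $\kappa$, by the classical monotonicity argument. With $g$ normalized as above, convexity gives $g(z_{n+1})\ge p_n$. Also $p_{n+1}$ is the mean of $g(z_{n+1})$ with weight $1/g'(z_{n+1})$. So $p_n$ increases to a limit $g(u)$, and $z_n\ge u-o(1)$. It follows that

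$$\|z_{n+1}-u\|_\infty\le(1-1/\kappa)\|z_n-u\|_\infty+o(1),$$

and $z_n\to u=z_*$. The proposition says that this convergence is stable precisely when $\kappa<e$.

**6. Applications to polygonal starting curves.** Let $m=1$ and $f=f(v)$. Then $z_*$ is constant. If $z_0$ is constant on a set, so is every $z_n$; in particular (1.3) carries polygons into polygons.

PROPOSITION 6.1. *For every $N$ there is $\tilde f(v)\in\mathcal F$ with the following properties for $m=1$.*

(i) *For all boundary values, Newton's method converges from every polygon with at most $N$ distinct slopes.*

(ii) *For all boundary values, it converges uniformly from every bounded $z_0$ in some $L^1$ neighborhood of $z_*$.*

(iii) *For suitable boundary values, it diverges from each member of a sequence of admissible $C^1$ curves which tend uniformly to the minimizer and have uniformly bounded slopes.*

PROOF. Take $f$ as in Proposition 5.1, with $g$ convex and $\kappa=3$, and let $\varepsilon=12^{-2^N}$. No condition $W(\psi)$ holds, so by Proposition 4.2 cycles exist for every $\theta$. Proposition 3.2 gives $\tilde f(v)\in U_\varepsilon(f)$ satisfying (iii). By (1.4),

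$$c\le\tilde\omega\le4,\qquad\tilde\omega(v,u)\le1+\varepsilon\quad\text{for }u<v. \tag{6.1}$$

(i) Let $0=\sigma_0<\dots<\sigma_r=1$ be the measures of the unions of level sets of $z_0$; thus $r<2^N$. Put $\lambda=12^{r-j}$ on $(\sigma_{j-1},\sigma_j)$ and

$$V(z)=\int_0^1\lambda(s)z^\uparrow(s)\,ds,$$

where $z^\uparrow$ is the increasing rearrangement of $z$. Rearrangement preserves order and does not increase $L^1$ distances. So $V$ is monotone and has Lipschitz constant at most $12^r$ in $L^1$.

For $n\ge1$ let $u_n=\tilde g^{-1}(p_n)$. Then $z_{n+1}=z_n+\tilde\omega\,(u_n-z_n)$, where $\tilde\omega=\tilde\omega(z_n,u_n)$. The positive and negative parts of $z_{n+1}-z_n$ have the same integral $F_n$. If $F_n=0$, then $z_n=z_*$. Otherwise $\{z_n<u_n\}$ has measure $\sigma_j$ with $0<j<r$. Truncate the step at $u_n$ by setting

$$\hat z=z_n+\min(\tilde\omega,1)(u_n-z_n).$$

No value crosses $u_n$ in the passage from $z_n$ to $\hat z$. Hence on $(0,\sigma_j)$ the difference $\hat z^\uparrow-z_n^\uparrow$ is nonnegative, and by (6.1) its integral is at least $F_n/4$. On $(\sigma_j,1)$ it is nonpositive, with integral at least $-F_n$. Therefore

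$$V(\hat z)-V(z_n)\ge12^{r-j}F_n/4-12^{r-j-1}F_n\ge2F_n.$$

Again by (6.1), $\int(\hat z-z_{n+1})_+\le\varepsilon F_n$. Since $12^r\varepsilon\le1$, we obtain

$$V(z_{n+1})\ge V(z_n)+F_n.$$

The iterates are bounded, so $F_n\to0$. Thus $z_n-u_n\to0$ on each of the finitely many level sets, and the constraint gives $u_n\to z_*$.

(ii) Let $G(v)=v+\tilde\omega(v,z_*)(z_*-v)$ and $d(v)=(v-z_*)_++4(z_*-v)_+$. By (6.1), $d(G(v))\le(1-c)d(v)$. Since $G$ is bounded, $G^n\to z_*$ uniformly on $R$.

For this $\tilde f$ the functions $A$ and $B$ in (2.1) are bounded and Lipschitz. Induction therefore shows that, for each fixed $n$, we have $p_n\to\tilde g(z_*)$ and $\|z_n-G^n(z_0)\|_\infty\to0$ as $\|z_0-z_*\|_1\to0$. Choosing first $n$ large and then $\|z_0-z_*\|_1$ small, we make $\|z_n-z_*\|_\infty$ as small as we please. Convergence now follows from the local estimate $\|z_{n+1}-z_*\|_\infty\le C\|z_n-z_*\|_\infty^2$, which is immediate from (2.1) and $G(v)-z_*=O((v-z_*)^2)$. ∎

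Newton's method for the piecewise linear finite element discretization of this problem is (1.3) restricted to step functions. It therefore converges globally on every mesh with at most $N$ elements. For the boundary values in (iii), every sufficiently fine mesh carries a step function satisfying (3.4), and hence a divergent Newton sequence.
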